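# Load Balanced Vehicle Routing with Equal Demands: Ratio 3/2+ε on Trees and Ratio 2 in General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the load balanced capacitated vehicle routing problem with equal demands, exactly $K$ vehicles of capacity $Q$ serve $n$ clients from one depot. Each vehicle must serve $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ clients, and the total length is minimized. Fallah, Didehvar and Rahmati gave approximation ratios $3-\frac{3}{2Q}$ in general metrics and $2$ on trees.

For trees, we give a deterministic $(\frac32+\varepsilon)$-approximation algorithm that runs in polynomial time for every fixed $\varepsilon>0$. It meets the fleet size and the load requirements exactly. We also show that the problem has no polynomial-time approximation scheme, even on stars, unless P = NP.

For general metrics, we obtain the ratio $2-1/\lceil n/K\rceil$ by combining a recent tour construction of Zhao and Xiao with a weighted partitioning rule. Both algorithms extend to any prescribed interval of loads.

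**Keywords:** Capacitated vehicle routing · Load balancing · Tree metrics · Approximation algorithms

## 1 Introduction

### 1.1 Problem definition

In the capacitated vehicle routing problem (CVRP) with equal demands, clients are served by tours that start and end at a depot, and each tour serves at most $Q$ clients. Any number of tours may be used, and some may be almost empty.

Fallah, Didehvar and Rahmati [8] studied the load balanced version, denoted LBECVRP. Here the fleet size $K$ is given, and the loads must be as equal as possible. Thus every vehicle serves $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ of the $n$ clients. We consider this problem in general metrics and on trees. All demands in this paper are equal to one.

### 1.2 Our results

Put $b=\lceil n/K\rceil\le Q$, and let $\rho$ be the ratio of an algorithm for the metric traveling salesman problem (TSP). We improve both equal-demand approximation theorems of [8].

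| Setting | Ratio in [8] | This paper |
|---|---|---|
| Trees | $2$ | $\frac32+\varepsilon$ for fixed $\varepsilon>0$ (Theorem 3) |
| General metrics | $3-\frac3{2Q}$ | $2-\frac1b$ (Theorem 2) |
| General metrics, given a TSP algorithm | $(1-\frac1Q)\rho+\frac32$ | $(1-\frac1b)\rho+1$ (Theorem 2) |

The tree algorithm is our main contribution. No constant ratio below $2$ can be proved against the lower bound used in [8], or against the optimum of the ordinary CVRP (Section 2.2). We therefore compare directly with an optimal balanced solution.

If an optimal tour spends most of its length in one subtree that few vehicles enter, we keep that part of the tour intact. The rest of its load is drawn from a pool of clients shared with other tours. We show that a constant number of pools suffices, however widely the missing loads vary. A dynamic program can then match supply and demand exactly. Theorem 1 shows that the ratio on trees cannot be made arbitrarily close to $1$ unless P = NP.

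In general metrics, most of the gain comes from the tour of Zhao and Xiao [17]. When $K$ divides $n$, our bound already follows from their tour and classical partitioning. Our addition is a partitioning rule that gives the same bound for all $n$ and $K$, and for any interval of permitted loads. We do not obtain a constant below $2$ in general metrics.

### 1.3 Related works

Tour partitioning is due to Haimovich and Rinnooy Kan [10] and Altinkemer and Gavish [1, 2]. It gives the ratio $(1-\frac1Q)\rho+1$ for the equal-demand CVRP. Blauth, Traub and Vygen [6] improved $\rho+1$ by a constant for each $\rho>1$. Zhao and Xiao [17] recently reached the ratio $2$ using weighted matroid parity.

On trees, Hamaguchi and Katoh [11], Asano, Katoh and Kawashima [3], and Becker [4] obtained the ratios $3/2$, $1.351$ and $4/3$. Mathieu and Zhou [14] gave a polynomial-time approximation scheme (PTAS). These results allow an unlimited fleet and partly filled vehicles. For exactly balanced loads on trees, we know of no earlier constant ratio below $2$.

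On a star, the LBECVRP is a fixed charge transportation problem. For that problem, Chen, Li and Liang [7] give a $2$-approximation with sink-independent charges, and a $(\frac65+\varepsilon)$-approximation and APX-hardness with uniform charges. Our hardness proof uses the usual component count for such problems.

Two further ingredients are adapted from earlier work. The rule in Section 3.1 is systematic sampling [13], as used in tour partitioning with unequal demands [1, 6], except that we choose the weights ourselves. Treating subtrees visited by few tours separately from the rest is a standard device in approximation schemes on trees [5, 12, 14].

**Paper outline.** Section 2 fixes the notation and proves the hardness result. Section 3 gives the partitioning rule, then the algorithm for general metrics, then the algorithm for trees. Section 4 concludes.

## 2 Problem Formulation

Let $V$ be a set of $n$ clients and let $r\notin V$ be the depot. The distances $c_{uv}$ on $V\cup\{r\}$ are nonnegative, rational and symmetric, and satisfy the triangle inequality. Several clients may share a location. A solution consists of $K\le n$ tours through $r$ whose client sets partition $V$. The load of a tour is the number of clients it serves.

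### 2.1 Balance Criteria

**Definition 1.** A *window* is a pair of integers $a,b$ with $1\le a\le b\le\min\{Q,n\}$ and $aK\le n\le bK$. A solution is *feasible* for the window if each of its $K$ loads lies in $[a,b]$. The minimum cost of a feasible solution is denoted by $\mathrm{OPT}$.

The LBECVRP is the case $a=\lfloor n/K\rfloor$, $b=\lceil n/K\rceil$. Our algorithms work for every window.

The $\alpha$-balanced problem of [8] requires the largest load to be at most $1+\alpha$ times the smallest. With equal demands, it is handled by trying all windows with $b\le(1+\alpha)a$. This gives the ratios $2-\frac1Q$ in general metrics and $\frac32+\varepsilon$ on trees.

### 2.2 Mathematical Model on Trees

Suppose the distances come from a tree rooted at $r$. We delete branches without clients, add edges of length zero, and merge edges at vertices of degree two. We may then assume that:

- the root has one incident edge, called the *top edge*;
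- the clients are exactly the leaves other than $r$;
- every other vertex has two children.

For an edge $f$, let $V_f$ be the set of clients below $f$, and let $w_f$ be twice the length of $f$. Any two sets $V_f$ are nested or disjoint, and each is an interval in a fixed depth-first order of the clients.

A set $X\subseteq V$ *uses* $f$ if $X\cap V_f\neq\emptyset$. The cheapest tour serving $X$ visits it in depth-first order and has cost
$$w(X)=\sum_{f:\,X\text{ uses }f}w_f .$$
The function $w$ is monotone and subadditive. We write $w(v)=w(\{v\})=2c_{rv}$, and we identify a tour with its client set.

**Example.** Take a star with $q\ge2$ unit edges and $q-1$ clients at the end of each edge. Let $K=q-1$ and $Q=q$. Every balanced tour serves $q$ clients, so it uses at least two edges. Hence $\mathrm{OPT}\ge4(q-1)$. The ordinary CVRP optimum is $2q$, and so is the lower bound $\sum_f w_f\lceil |V_f|/q\rceil$ used in [8]. Both can therefore be smaller than $\mathrm{OPT}$ by a factor $2-\frac2q$.

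### 2.3 Complexity Analysis

**Theorem 1.** *There is a constant $\delta_0>0$ such that it is NP-hard to approximate the LBECVRP within $1+\delta_0$. This holds on stars with unit edges and the depot at the center, where a leaf may hold several clients.*

*Proof.* We use two known facts about three-dimensional matching with ground sets of size $N$ and $m$ triples.

First, Petrank [15] showed that there are constants $\delta>0$ and $\Delta$ for which the following is NP-hard. Given an instance in which every element lies in at least one and at most $\Delta$ triples, distinguish the case that a perfect matching exists from the case that every matching has at most $(1-\delta)N$ triples. In such an instance $m\le\Delta N$.

Second, the reduction to 4-Partition in [9, proof of Theorem 4.3] builds a polynomially bounded integer $q$ and $4m$ items with these properties.

- The sizes are integers strictly between $q/5$ and $q/3$, and their sum is $mq$.
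- There is one item for each triple and one for each occurrence of an element. Exactly one item of each element is called *actual*.
- Four items have total size $q$ exactly when they are the item of a triple and items of its three elements, the latter being all actual or all non-actual.
- A perfect matching yields a partition of the items into such quadruples.

Create a leaf for each item, holding as many clients as the size of the item. Let $K=m$ and $Q=q$. If a perfect matching exists, there is a balanced solution of cost $8m$.

Now suppose that every matching has at most $(1-\delta)N$ triples, and take any balanced solution. Form the bipartite graph that joins each tour to the leaves at which it serves a client. It has $5m$ vertices, and every component contains a tour.

Let $g$ be the number of components with exactly one tour. Each of these is a quadruple of total size $q$. Together they contain all but $m-g$ of the items of the first ground set, hence at least $N-(m-g)$ of its actual items. The quadruples with actual items give a matching, so $m-g\ge\delta N$.

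There are at most $g+(m-g)/2$ components, so the graph has at least $4m+(m-g)/2$ edges. Each edge contributes $2$ to the cost. The cost is therefore at least $8m+\delta N\ge 8m(1+\frac{\delta}{8\Delta})$. Any positive $\delta_0<\delta/(8\Delta)$ proves the theorem. ∎

## 3 LBECVRP

Throughout this section, a window $[a,b]$ is fixed.

### 3.1 Load Balancing by Weighted Cuts

The next lemma cuts a cycle into a prescribed number of feasible tours. The weights control how likely each client is to end a tour.

**Lemma 1.** *Let $v_1,\dots,v_N$ be distinct clients forming a cycle of length $\Lambda$, where $\Lambda=0$ if $N=1$. Let $y_1,\dots,y_N\in[\frac1b,\frac1a]$ be rational weights whose sum is an integer $k$. In polynomial time, these clients can be partitioned into exactly $k$ tours, with loads in $[a,b]$ and total cost at most*
$$\Big(1-\frac1b\Big)\Lambda+2\sum_{i=1}^N y_i\,c_{rv_i}.$$

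*Proof.* Extend $v_i$ and $y_i$ periodically, and put $Y_0=0$ and $Y_i=Y_{i-1}+y_i$. Fix $\theta\in[0,1)$. For $j=0,\dots,k$, define $i_j$ by
$$Y_{i_j-1}\le\theta+j<Y_{i_j}.$$
Since $Y_{i+N}=Y_i+k$, we have $i_k=i_0+N$. For $j=0,\dots,k-1$, tour $j$ serves $v_{i_j+1},\dots,v_{i_{j+1}}$ in this order. These tours partition the clients.

Let $L=i_{j+1}-i_j$ be the load of tour $j$. Then
$$\frac{L+1}{a}\ge Y_{i_{j+1}}-Y_{i_j-1}>1,$$
so $L\ge a$. Also
$$\frac{L-1}{b}\le Y_{i_{j+1}-1}-Y_{i_j}<1,$$
so $L\le b$.

A cut after $v_i$ adds
$$\Delta_i=c_{rv_i}+c_{rv_{i+1}}-c_{v_iv_{i+1}}\le2c_{rv_i}$$
to the length. If $\theta$ is uniform, this cut is made with probability $y_i$. The expected added length is
$$\sum_i y_i\Delta_i=\frac1b\sum_i\Delta_i+\sum_i\Big(y_i-\frac1b\Big)\Delta_i\le 2\sum_i y_ic_{rv_i}-\frac\Lambda b,$$
because $\sum_i\Delta_i=2\sum_ic_{rv_i}-\Lambda$. Every possible outcome arises when $\theta$ is the fractional part of one of $Y_0,\dots,Y_{N-1}$. We try these values and keep the best. ∎

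### 3.2 LBECVRP in general metrics

Fix an optimal solution with client sets $C_1,\dots,C_K$, and put
$$R=2\sum_{i=1}^K\max_{v\in C_i}c_{rv}.$$

**Lemma 2.** *Let $y$ minimize $\sum_v y_vc_{rv}$ subject to $y\in[\frac1b,\frac1a]^V$ and $\sum_vy_v=K$. Then*
$$2\sum_v y_vc_{rv}\le R\le\mathrm{OPT}.$$

*Proof.* Giving weight $1/|C_i|$ to each client of $C_i$ is feasible and has objective value at most $R/2$. The second inequality holds because a tour through $v$ has length at least $2c_{rv}$. ∎

We use the following result of Zhao and Xiao [17, Lemmas 4, 6 and 7], in the form stated in [16, Theorem 2.3].

**Lemma 3 ([17]).** *A deterministic polynomial-time algorithm computes a tour $\tau$ through $V\cup\{r\}$ such that, for every feasible CVRP solution $\mathcal S$ with nonempty tours,*
$$c(\tau)\le\sum_{\sigma\in\mathcal S}\Big(2c(\sigma)-2\max_{v\in\sigma}c_{rv}\Big).$$

A solution feasible for the window is feasible for the CVRP. Hence $c(\tau)\le2\,\mathrm{OPT}-R$.

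> **Algorithm 1**
>
> **Input:** an instance and a window $[a,b]$.
> **Output:** $K$ tours with loads in $[a,b]$.
>
> 1. Compute the tour $\tau$ of Lemma 3 and shortcut the depot.
> 2. Compute the weights $y$ of Lemma 2.
> 3. Apply Lemma 1 to this cycle and these weights, and return the tours.

**Theorem 2.** *For equal demands in any metric and any window $[a,b]$, Algorithm 1 has approximation factor $2-\frac1b$. If Step 1 uses a $\rho$-approximate TSP tour instead, the factor is $(1-\frac1b)\rho+1$.*

*Proof.* By Lemmas 1 and 2, the output is feasible and costs at most $(1-\frac1b)c(\tau)+R$. With the tour of Lemma 3, this is at most
$$\Big(1-\frac1b\Big)(2\,\mathrm{OPT}-R)+R=\Big(2-\frac2b\Big)\mathrm{OPT}+\frac Rb\le\Big(2-\frac1b\Big)\mathrm{OPT}.$$
For the second claim, concatenating the optimal tours shows that the shortest TSP tour costs at most $\mathrm{OPT}$. Thus $c(\tau)\le\rho\,\mathrm{OPT}$, and $R\le\mathrm{OPT}$ completes the proof. ∎

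### 3.3 LBECVRP on Trees

On a tree, the depth-first tour is an optimal TSP tour. The second part of Theorem 2 therefore gives a feasible solution of cost $B$ with
$$\mathrm{OPT}\le B\le2\,\mathrm{OPT}.$$
This does not use Lemma 3. If $B=0$, that solution is optimal, so assume $B>0$.

For $0<\varepsilon\le1$, set
$$\eta=\frac1{\lceil6/\varepsilon\rceil},\qquad M=\frac1{\eta^2},\qquad \Gamma=\frac{M+1}{\eta},\qquad h_j=j\,\frac{\eta B}{K}\quad(1\le j\le M).$$
The integers $M$ and $\Gamma$ depend only on $\varepsilon$, and $h_M=B/(\eta K)$. We say that an edge $f$ *splits* a set of clients if the set meets both $V_f$ and $V\setminus V_f$.

The algorithm optimizes over the following partial descriptions of solutions.

**Definition 2.** A *sketch* consists of:

- a partition of $V$ into nonempty *cores* $P_1,\dots,P_p$ (where $p\ge0$), *pools* $W_1,\dots,W_M$, and a *free set* $U$, where the pools and $U$ may be empty;
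- a *level* $j_i\in\{1,\dots,M\}$ and an integer *deficit* $g_i\ge0$ for each core $P_i$;
- a rational weight $y_v\in[\frac1b,\frac1a]$ for each $v\in U$.

It must satisfy four conditions.

- **(S1)** $a\le|P_i|+g_i\le b$ for every $i$.
- **(S2)** For every $j$, we have $|W_j|=\sum_{i:\,j_i=j}g_i$, and $w(v)\le h_j$ for all $v\in W_j$.
- **(S3)** $\sum_{v\in U}y_v=K-p$.
- **(S4)** Every edge splits at most $\Gamma$ cores.

The *value* of the sketch is
$$\sum_{i=1}^p\big(w(P_i)+h_{j_i}\big)+\sum_{j=1}^Mw(W_j)+w(U)+\sum_{v\in U}y_vw(v).\tag{1}$$

Each core will be served by one vehicle, which takes $g_i$ further clients from the pool of its level. The other vehicles will serve the free set.

> **Algorithm 2**
>
> **Input:** an instance on a tree, a window $[a,b]$, and $\varepsilon$.
> **Output:** $K$ tours with loads in $[a,b]$.
>
> 1. Compute $B$. If $B=0$, return the corresponding solution.
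> 2. Find a sketch of minimum value (Lemma 5).
> 3. Cut each pool $W_j$, in depth-first order, into consecutive sets $F_i$ of sizes $g_i$, one for each core of level $j$. Form the tours $P_i\cup F_i$.
> 4. If $U\ne\emptyset$, apply Lemma 1 to $U$ in depth-first order, with the weights $y$.
> 5. Return the tours from Steps 3 and 4.

**Theorem 3.** *For equal demands on a tree, any window $[a,b]$, and any fixed $0<\varepsilon\le1$, Algorithm 2 runs in deterministic polynomial time. It returns exactly $K$ tours with loads in $[a,b]$ and total cost at most $(\frac32+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* By Lemma 6 below, some sketch has value at most $(\frac32+6\eta)\mathrm{OPT}\le(\frac32+\varepsilon)\mathrm{OPT}$. By Lemma 5, Step 2 finds a sketch of no larger value in polynomial time. By Lemma 4, Steps 3 and 4 turn it into a feasible solution that costs at most its value. ∎

We now prove the three lemmas.

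**Lemma 4.** *Applied to any sketch, Steps 3 and 4 give a feasible solution whose cost is at most the value of the sketch.*

*Proof.* By (S2), the sets $F_i$ exist and exhaust the pools. By (S1), the $p$ tours of Step 3 have loads in $[a,b]$. By (S3) and Lemma 1, Step 4 gives $K-p$ tours with loads in $[a,b]$. If $U$ is empty, (S3) says that $p=K$. So the solution is feasible.

Fix a pool $W_j$ and an edge $f$. The set $W_j\cap V_f$ is an interval of $W_j$ in depth-first order. Hence, among the sets $F_i$ of level $j$ that use $f$, all but at most one have their first client in $V_f$. Let $u_i$ be the first client of a nonempty $F_i$. Multiplying by $w_f$ and summing over all edges gives
$$\sum_{i:\,j_i=j}w(F_i)\le w(W_j)+\sum_{i:\,j_i=j,\ F_i\ne\emptyset}w(u_i)\le w(W_j)+\sum_{i:\,j_i=j}h_j .$$
Since $w(P_i\cup F_i)\le w(P_i)+w(F_i)$, the first two sums in (1) pay for Step 3.

The depth-first cycle through $U$ has length at most $w(U)$. By Lemma 1, the last two terms in (1) pay for Step 4. ∎

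**Lemma 5.** *A sketch of minimum value can be found with $(n/\varepsilon)^{O(\varepsilon^{-3})}$ arithmetic operations on numbers of polynomial size.*

*Proof.* Fix everything in a sketch except the weights. The value is then linear in $y$, and $y$ ranges over a box cut by the equation (S3). At a vertex of this polytope, all but at most one of the weights equal $\frac1a$ or $\frac1b$. Their sum is an integer. We may therefore restrict all weights to multiples of $\frac1{ab}$.

For an edge $f$, put $y(f)=\sum_{v\in U\cap V_f}y_v$. Let $\mu_f$ be $y(f)$ plus the number of sets among $P_1,\dots,P_p,W_1,\dots,W_M,U$ that use $f$. Then (1) equals
$$\sum_ih_{j_i}+\sum_fw_f\mu_f.\tag{2}$$

We build the sketch from the leaves upward. A *partial sketch* at $f$ partitions $V_f$ into finished cores, at most $\Gamma$ nonempty unfinished cores, pools, and a weighted free set. Finished cores already have a level and a deficit. The *signature* of a partial sketch records:

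- the sizes of its unfinished cores;
- the number of its finished cores;
- for each $j$, the size of pool $j$ and the total deficit of the finished cores of level $j$;
- the total weight $y(f)$.

We discard partial sketches in which a total deficit exceeds $n$. Each edge then has $(n+1)^{O(M+\Gamma)}$ possible signatures. The signature determines $\mu_f$; in particular, $U$ uses $f$ exactly when $y(f)>0$.

Partial sketches are generated as follows.

1. At the edge above a leaf $v$, there are three choices. We make $\{v\}$ an unfinished core, or place $v$ in a pool $j$ with $w(v)\le h_j$, or make $v$ free with a permitted weight.
2. At any other edge, we take a partial sketch at each of the two child edges. We unite their pools level by level, unite their free sets, and keep their finished cores. We then choose a possibly empty matching between their unfinished cores, and merge each matched pair.
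3. In either case, we may next finish any of the unfinished cores. For each, we choose a level $j$ and a deficit satisfying (S1), and pay $h_j$. At most $\Gamma$ unfinished cores may remain. Finally we pay $w_f\mu_f$.

The available choices, their costs and the resulting signature depend only on the signatures at the child edges. It thus suffices to store a cheapest partial sketch for each edge and signature. For each pair of child signatures there are $(nM\Gamma)^{O(\Gamma)}$ choices. Since $M\le\Gamma=O(\varepsilon^{-3})$, the stated time bound follows.

At the top edge, we accept a signature if no core is unfinished, every pool size equals the corresponding total deficit, and the number of cores plus the total weight is $K$.

An accepted construction satisfies (S1)–(S3). It satisfies (S4) because a core split by $f$ is unfinished at $f$. Its total payment is (2). Conversely, take any sketch with the restricted weights, and finish each core at the lowest edge $f$ for which $V_f$ contains it. The unfinished cores at an edge are then exactly those that the edge splits. By (S4), this is an allowed construction. ∎

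**Lemma 6.** *There is a sketch of value at most $(\frac32+6\eta)\,\mathrm{OPT}$.*

*Proof.* Fix an optimal solution. Call an edge *low* if at most $\Gamma$ optimal tours use it, and *high* otherwise. Then
$$\sum_{f\text{ high}}w_f\le\frac{\mathrm{OPT}}\Gamma.\tag{3}$$
Every leaf edge is low, and so is every edge below a low edge. A *site* consists of a low edge with no low edge above it, together with all edges below it. The sites partition the low edges, and each client lies in exactly one site. The path from $r$ to a client consists of high edges followed by edges of the client's site.

Let $\ell(X)$ be the sum of $w_f$ over the low edges used by $X$. This function is monotone and subadditive, and $\ell(X)\le w(X)$.

**Charges.** We build the sketch using three operations, each with a charge.

- Creating a core $P$ of level $j$ has charge $w(P)+h_j$.
- Adding a set $X$ to a pool has charge $\ell(X)$.
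- *Releasing* a set $X$ with $a\le|X|\le b$ adds it to $U$, with weight $1/|X|$ on each client. Its charge is $\ell(X)+\frac1{|X|}\sum_{v\in X}w(v)$, which is at most $\ell(X)+w(X)$.

By subadditivity of $\ell$, the charges cover all of (1) except the high edges in $w(W_1),\dots,w(W_M)$ and $w(U)$. By (3), these contribute at most $(M+1)\mathrm{OPT}/\Gamma$. Hence
$$\text{value}\le\text{total charge}+\eta\,\mathrm{OPT}.\tag{4}$$

**Types of tours.** Call an optimal tour $C$ *concentrated* if the edges it uses in one site contribute more than $w(C)/2$ to $w(C)$. In that case, let $P$ be its set of clients in that site, and let $F=C\setminus P$. The set $P$ is nonempty. The set $F$ uses no edge of that site, and $P$ uses no low edge outside it. Therefore
$$w(F)\le\tfrac12w(C),\qquad w(P)+\ell(F)\le w(C).\tag{5}$$

Call $C$ *expensive* if $w(C)>h_M=B/(\eta K)$. Since $\mathrm{OPT}\le B$, fewer than $\eta K\le K/2$ tours are expensive.

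Let $m$ be the number of tours that are both expensive and concentrated. Call the $m$ cheapest optimal tours *donors*. No donor is expensive, and
$$\sum_{Z\text{ donor}}w(Z)\le\frac mK\,\mathrm{OPT}\le\eta\,\mathrm{OPT}.\tag{6}$$
Assign a different donor to each expensive concentrated tour. We now treat every optimal tour $C$ that is not a donor.

**Case 1: $C$ is not concentrated.** Release $C$. For $v\in C$, the high edges contribute at most $w(C)-\ell(C)$ to $w(v)$. The edges of the site of $v$ contribute at most $w(C)/2$. The charge is therefore at most
$$\ell(C)+\big(w(C)-\ell(C)\big)+\tfrac12w(C)=\tfrac32w(C).$$

**Case 2: $C$ is concentrated and not expensive.** Let $j$ be the least level with $h_j\ge w(F)$. It exists because $w(F)\le w(C)\le h_M$, and it satisfies $h_j\le w(F)+h_1$.

Create the core $P$ with level $j$ and deficit $|F|$, and add $F$ to $W_j$. Every $v\in F$ has $w(v)\le w(F)\le h_j$. By (5), the charge is at most
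$$w(P)+\ell(F)+w(F)+h_1\le\tfrac32w(C)+h_1.$$

**Case 3: $C$ is concentrated and expensive.** Let $Z$ be its donor. Choose $Z'\subseteq Z$ with $|Z'|=\min\{|F|,|Z|\}$. Let $j$ be the least level with $h_j\ge w(Z)$, which exists because $Z$ is not expensive.

Create the core $P$ with level $j$ and deficit $|Z'|$, add $Z'$ to $W_j$, and release $X=F\cup(Z\setminus Z')$. Every $v\in Z'$ has $w(v)\le w(Z)\le h_j$.

Both sizes lie in the window. If $|F|\le|Z|$, then $|P|+|Z'|=|C|$ and $|X|=|Z|$. Otherwise the two sizes are $|P|+|Z|$ and $|F|$, and both lie between $|Z|$ and $|C|$.

The three charges are at most
$$w(P)+w(Z)+h_1,\qquad w(Z),\qquad \ell(F)+w(F)+2w(Z),$$
respectively. By (5), their sum is at most $\frac32w(C)+4w(Z)+h_1$.

**Validity.** Each client has been placed exactly once, and (S1) and (S2) hold by construction. A tour in Case 1 or Case 2 gives either one unit of free weight or one core. A tour and its donor in Case 3 together give one of each. This proves (S3).

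Each core lies within a single site, so an edge that splits a core is low. At most $\Gamma$ optimal tours use such an edge, and distinct cores are subsets of distinct optimal tours. This proves (S4).

**Value.** There are at most $K$ cores, and $Kh_1=\eta B\le2\eta\,\mathrm{OPT}$. Summing over the three cases and using (6), the total charge is at most
$$\frac32\,\mathrm{OPT}+\frac52\sum_{Z\text{ donor}}w(Z)+Kh_1\le\Big(\frac32+\frac92\eta\Big)\mathrm{OPT}.$$
By (4), the value is at most $(\frac32+\frac{11}2\eta)\,\mathrm{OPT}$. ∎

## 4 Conclusion

With equal demands and a fixed fleet, exactly balanced routing on trees can be approximated within $\frac32+\varepsilon$ for every fixed $\varepsilon>0$. Unlike the ordinary equal-demand CVRP on trees, it has no PTAS unless P = NP. In general metrics, weighted partitioning of the Zhao–Xiao tour gives the ratio $2-1/\lceil n/K\rceil$.

We leave open the best possible ratio on trees, and whether a constant below $2$ is possible for exactly balanced loads in general metrics.
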